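# A Short Proof of the Stability and Steady-State Theorem for Data-Normalized Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Al-Naffouri and Sayed derived a stability condition and steady-state error formulas for data-normalized adaptive filters with iid regressors and independent iid noise. This paper gives a short, self-contained proof of their theorem, under the finite-moment and nonsingularity conditions implicit in its statement. The proof adds up an even number of terms of a geometric series and observes that the remainder is a square. Mean stability, mean-square stability, and the error formulas all follow from this one estimate, with no analysis of negative eigenvalues and no Perron–Frobenius theory. Only one of the three original step-size bounds is used, and it is exact. A variant of the argument covers matrix nonlinearities when the eigenvalues of the mean update matrix have positive real parts.**

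***Index Terms*—Adaptive filter, data normalization, mean-square stability, steady-state error, step-size bound, total energy.**

## I. INTRODUCTION

An adaptive filter is useful only if it forgets its initial condition and keeps the accumulated measurement noise under control. For filters whose update is linear in the estimation error, both properties depend on one product of random matrices. When the regressors are iid, the second moments of this product are the powers of a fixed matrix $F$.

The main theorem of Al-Naffouri and Sayed [1, Th. 2] gives a range of stable step-sizes, together with the steady-state errors, for scalar normalizations and regressors that need not be Gaussian or white. Its proof imposes three separate requirements: the mean recursion must be stable, the eigenvalues of $F$ must lie below $1$, and they must lie above $-1$. The last is treated by a continuity argument and a block matrix of twice the size of $F$. The resulting condition reappears in later work (e.g., [2]).

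It is now known that the second requirement implies the other two. Défossez and Bach [3, Lemma 1] showed this for LMS by estimating the contraction factors of the first and second moments, the latter on symmetric matrices. Mulayoff and Michaeli [4] obtained the exact threshold for linearized stochastic gradient descent. They sort the eigenvectors of $F$ into symmetric and skew-symmetric matrices and prove that the top eigenvalue is dominant. Dominance can also be drawn from the Perron–Frobenius theorem for cones (see [5]). The shortest self-contained route we know is the standard variational form of that argument. It takes an extreme eigenvector of $F$, views it as a symmetric matrix, splits it into positive and negative parts, and compares Rayleigh quotients. The skew-symmetric directions and the mean are dealt with afterward.

The proof below replaces this spectral analysis by the one-line identity (15). The threshold is thus not new; the contribution is the argument, which to our knowledge has not appeared before. Several ingredients have precedents. The weighted variance recursion is that of [1] and is rederived here. Kronecker moments of random products go back to Bellman [6]. Jain *et al.* [7, Lemma 3] obtain convergence by bounding a monotone sum, for a smaller range of step-sizes. The underlying principle, that a power series with nonnegative coefficients is controlled by its behavior on the positive axis, is Pringsheim's classical theorem. None of these results is assumed in the proof.

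### A. Contributions of the Work

a) Section II shows that stability and the steady-state formulas follow from the finiteness of a single number, the total energy (Theorem 1).

b) Section III bounds this number for scalar normalizations. This proves [1, Th. 2] in full, together with a converse (Theorem 2).

c) Section IV, which is not needed for the main theorem, bounds the same number for matrix nonlinearities. It uses a condition on the mean update matrix that is necessary for mean stability (Theorem 3).

### B. Notation

All data are real. The regressor $u_i$ is a $1\times M$ row, and other vectors are columns. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $S>0$ for a symmetric positive-definite matrix, and $\|x\|_S^2=x^TSx$. The operator vec stacks the columns of a matrix, and $q\triangleq\operatorname{vec}(I_M)$. We use the rules

$$(K\otimes N)(K'\otimes N')=KK'\otimes NN',\qquad \operatorname{vec}(KSN)=(N^T\otimes K)\operatorname{vec}(S).$$

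As in [1], a weight may be given in vector form. If $\sigma=\operatorname{vec}(S)$, then $\|x\|_\sigma^2\triangleq(x\otimes x)^T\sigma=x^TSx$. This expression is linear in $\sigma$.

### C. Adaptive Filters With Data Nonlinearities

An unknown vector $w^o$ is observed through $d(i)=u_iw^o+v(i)$ and estimated, with step-size $\mu>0$, by

$$w_{i+1}=w_i+\mu h_i\,[d(i)-u_iw_i],\qquad i\ge0. \tag{1}$$

The update direction is either

$$h_i=\frac{u_i^T}{g[u_i]}\qquad\text{or}\qquad h_i=H[u_i]u_i^T, \tag{2}$$

where $g$ is a positive scalar function and $H$ is an $M\times M$ matrix function. The weight error $\tilde w_i=w^o-w_i$ obeys

$$\tilde w_{i+1}=T_i\tilde w_i-\mu h_iv(i),\qquad T_i\triangleq I-\mu X_i,\quad X_i\triangleq h_iu_i. \tag{3}$$

The following assumptions hold throughout.

**AN.** The noise $\{v(i)\}$ is iid with mean zero and variance $\sigma_v^2<\infty$, and is independent of $\{u_i\}$.

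**AI.** The regressors $\{u_i\}$ are iid. The initial weight $w_0$ is deterministic or, more generally, square-integrable and independent of the data.

**AM.** The matrix $R=E[u_i^Tu_i]$ is finite and positive-definite, and $E\|h_i\|^2$ and $E\|X_i\|_{\mathrm F}^2$ are finite.

Assumption AM is tacit in [1], where it is needed for the inverses and expectations in the theorem to exist. Define

$$P\triangleq EX_i,\qquad A\triangleq P^T\otimes I+I\otimes P^T,\qquad B\triangleq E[X_i^T\otimes X_i^T], \tag{4}$$

$$F\triangleq E[T_i^T\otimes T_i^T]=I-\mu A+\mu^2B. \tag{5}$$

The filter is *stable in the mean* if $E\tilde w_i\to0$ for every $w_0$. It is *mean-square stable* if $F^k\to0$ and every weighted variance $E\|\tilde w_i\|_\sigma^2$ has a finite limit that does not depend on $w_0$. The excess mean-square error and the mean-square deviation are

$$\mathrm{EMSE}\triangleq\lim_{i\to\infty}E|u_i\tilde w_i|^2,\qquad \mathrm{MSD}\triangleq\lim_{i\to\infty}E\|\tilde w_i\|^2.$$

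For scalar normalizations, [1, Th. 2] asserts both kinds of stability, and formulas (16) and (17) below, whenever

$$\mu<\min\left\{\frac{2}{\lambda_{\max}(P)},\ \frac1{\lambda_{\max}(A^{-1}B)},\ \frac1{\max\{\lambda(L)\in\mathbb R^+\}}\right\},\qquad L\triangleq\begin{bmatrix}A/2&-B/2\\ I&0\end{bmatrix}. \tag{6}$$

The third term is omitted if $L$ has no positive real eigenvalue.

## II. TOTAL ENERGY OF THE FILTER

This section applies to both choices in (2).

### A. Mean and Variance Relations

The quantities $\tilde w_i$, $u_i$, and $v(i)$ are mutually independent. By (3) and induction, each $\tilde w_i$ is therefore square-integrable. Take the expected weighted square of (3). The cross terms vanish because $Ev(i)=0$, and $\|T_ix\|_\sigma^2=\|x\|^2_{(T_i^T\otimes T_i^T)\sigma}$. Hence

$$E\|\tilde w_{i+1}\|_\sigma^2=E\|\tilde w_i\|_{F\sigma}^2+\mu^2\sigma_v^2E\|h_i\|_\sigma^2. \tag{7}$$

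Iterating the expectation of (3), and iterating (7), gives

$$E\tilde w_i=(I-\mu P)^iE\tilde w_0, \tag{8}$$

$$E\|\tilde w_i\|_\sigma^2=E\|\tilde w_0\|_{F^i\sigma}^2+\mu^2\sigma_v^2\sum_{k=0}^{i-1}E\|h_0\|_{F^k\sigma}^2. \tag{9}$$

### B. Consequences of Finite Energy

Let $\Phi_k\triangleq T_{k-1}\cdots T_0$, with $\Phi_0=I$. Its factors are iid, so the matrix powers in (8) and (9) are its first two moments:

$$(I-\mu P)^k=E\Phi_k,\qquad F^k=E[\Phi_k^T\otimes\Phi_k^T]. \tag{10}$$

In particular,

$$q^TF^k\operatorname{vec}(S)=E\operatorname{Tr}(\Phi_k^TS\Phi_k). \tag{11}$$

Define the *total energy* as the series of nonnegative terms

$$\mathcal E\triangleq\sum_{k=0}^\infty E\|\Phi_k\|_{\mathrm F}^2=\sum_{k=0}^\infty q^TF^kq. \tag{12}$$

Suppose that $\mathcal E<\infty$. Then $\Phi_k\to0$ in mean square. By the Cauchy–Schwarz inequality, all first and second moments of its entries tend to zero. Thus (10) gives $(I-\mu P)^k\to0$ and $F^k\to0$. It follows that $1$ is not an eigenvalue of $F$, and

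$$\sum_{k=0}^{i-1}F^k=(I-F^i)(I-F)^{-1}\longrightarrow(I-F)^{-1}.$$

Letting $i\to\infty$ in (8) and (9) proves the following statement.

**Theorem 1 (Finite Total Energy):** *Assume AN, AI, and AM. If $\mathcal E<\infty$, then the filter (1) is stable in the mean and mean-square stable, and for every $\sigma\in\mathbb R^{M^2}$*

$$\lim_{i\to\infty}E\|\tilde w_i\|_\sigma^2=\mu^2\sigma_v^2\,E\|h_0\|^2_{(I-F)^{-1}\sigma}. \tag{13}$$

♦

The choice $\sigma=q$ gives the MSD. The choice $\sigma=\operatorname{vec}(R)$ gives the EMSE, since $E|u_i\tilde w_i|^2=E\|\tilde w_i\|_R^2$ by independence. With the same choice, (9) is the learning curve.

## III. DATA-NORMALIZED FILTERS

Now let $h_i=u_i^T/g[u_i]$. Then $X_i$ is symmetric and nonnegative-definite, so $P$, $A$, $B$, and $F$ are symmetric. Since $R>0$ and $g>0$, we have $x^TPx=E[(u_ix)^2/g[u_i]]>0$ for $x\neq0$. Hence $P>0$ and $A>0$, while $B$ is nonnegative-definite and nonzero.

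The matrix $A^{-1}B$ is similar to $A^{-1/2}BA^{-1/2}$, and $I-F=\mu(A-\mu B)$. Therefore

$$I-F>0\quad\Longleftrightarrow\quad\mu<\mu^o\triangleq\frac1{\lambda_{\max}(A^{-1}B)}. \tag{14}$$

### A. Mean-Square Analysis

Let $\mu<\mu^o$. Then $G\triangleq(I-F)^{-1}$ is positive-definite and commutes with the symmetric matrix $F$. Add up an *even* number of terms of (12):

$$\boxed{\ \sum_{k=0}^{2n-1}E\|\Phi_k\|_{\mathrm F}^2=q^T(I-F^{2n})Gq=\|q\|_G^2-\|F^nq\|_G^2\le\|q\|_G^2.\ } \tag{15}$$

The terms on the left are nonnegative, and the bound does not depend on $n$. So $\mathcal E<\infty$, and Theorem 1 applies. Since (6) implies $\mu<\mu^o$, the proof of [1, Th. 2] is complete.

### B. Exactness of the Bound

Let $\mu\ge\mu^o$. By (14), $F$ has an eigenvalue that is at least $1$. Then $F^k\not\to0$, and Theorem 1 forces $\mathcal E=\infty$. The matrix $Y\triangleq E[h_0h_0^T]$ is positive-definite for the same reason as $P$. Because $F^kq=\operatorname{vec}(E[\Phi_k^T\Phi_k])$, relation (9) with $\sigma=q$ yields

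$$E\|\tilde w_i\|^2\ge\mu^2\sigma_v^2\sum_{k=0}^{i-1}\operatorname{Tr}\big(Y\,E[\Phi_k^T\Phi_k]\big)\ge\mu^2\sigma_v^2\,\lambda_{\min}(Y)\sum_{k=0}^{i-1}E\|\Phi_k\|_{\mathrm F}^2.$$

The right-hand side diverges if $\sigma_v^2>0$. The two subsections together establish the main result.

**Theorem 2 (Scalar Nonlinearities):** *Assume AN, AI, and AM, and let $h_i=u_i^T/g[u_i]$ with $g>0$. If $0<\mu<1/\lambda_{\max}(A^{-1}B)$, and in particular if $\mu>0$ satisfies (6), then the filter (1) is stable in the mean and mean-square stable, with*

$$\mathrm{EMSE}=\mu^2\sigma_v^2\,E\left[\frac{\|u_i^T\|^2_{(I-F)^{-1}\operatorname{vec}(R)}}{g^2[u_i]}\right], \tag{16}$$

$$\mathrm{MSD}=\mu^2\sigma_v^2\,E\left[\frac{\|u_i^T\|^2_{(I-F)^{-1}\operatorname{vec}(I)}}{g^2[u_i]}\right]. \tag{17}$$

*If $\mu\ge1/\lambda_{\max}(A^{-1}B)$, the filter is not mean-square stable. If in addition $\sigma_v^2>0$, then $E\|\tilde w_i\|^2\to\infty$ for every $w_0$.* ♦

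The other two terms in (6) played no part. The Appendix confirms that neither is ever smaller than $\mu^o$.

## IV. MATRIX NONLINEARITIES

Let $h_i=H[u_i]u_i^T$. When $H$ is symmetric, (4) gives the matrices $A$ and $B$ of [1, Th. 3], and (7) is the variance relation of that theorem. Now $F$ need not be symmetric, so the remainder of the geometric sum needs a different reason to be nonnegative.

### A. Conditions on the Filter

We assume that every eigenvalue of $P$ has positive real part. This hypothesis is not written in [1, Th. 3], but it cannot be avoided. An eigenvalue $p$ with $\operatorname{Re}p\le0$ has $|1-\mu p|\ge1$, and (8) then rules out mean stability for every $\mu>0$.

The eigenvalues of $A$ are sums of two eigenvalues of $P$, so $A$ is invertible. We require of the step-size that

$$A^{-1}B\ \text{ has no real eigenvalue in }[1/\mu,\infty). \tag{18}$$

This follows from $\mu<1/\lambda_{\max}(A^{-1}B)$, whether $\lambda_{\max}$ is read as the largest real eigenvalue or as the spectral radius.

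### B. Mean-Square Analysis

We first construct a positive-definite weight. Its existence belongs to the theory of generalized Lyapunov equations [5], and we verify it directly by a standard continuation argument.

By (18), $A-tB$ is invertible for $0\le t\le\mu$. Define $\Sigma_t$ by $(A-tB)\operatorname{vec}(\Sigma_t)=q$, that is,

$$P^T\Sigma_t+\Sigma_tP-t\,E[X_i^T\Sigma_tX_i]=I. \tag{19}$$

The solution is continuous in $t$. It is symmetric because its transpose also solves (19). Integrating the derivative of $e^{-sP^T}e^{-sP}$ shows that

$$\Sigma_0=\int_0^\infty e^{-sP^T}e^{-sP}\,ds>0.$$

If $\Sigma_\mu$ were not positive-definite, then $\lambda_{\min}(\Sigma_t)=0$ for some $t\in(0,\mu]$. Evaluating the quadratic form (19) at a unit null vector $x$ of $\Sigma_t$ would give $1=-tE\|X_ix\|_{\Sigma_t}^2\le0$. Hence $\Sigma_\mu>0$.

Since $(I-F)\operatorname{vec}(\Sigma_\mu)=\mu q$, the partial sums of (12) telescope again. By (11),

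$$\mu\sum_{k=0}^{n-1}E\|\Phi_k\|_{\mathrm F}^2=q^T(I-F^n)\operatorname{vec}(\Sigma_\mu)=\operatorname{Tr}\Sigma_\mu-E\operatorname{Tr}(\Phi_n^T\Sigma_\mu\Phi_n)\le\operatorname{Tr}\Sigma_\mu. \tag{20}$$

Thus $\mathcal E<\infty$, and Theorem 1 gives the following.

**Theorem 3 (Matrix Nonlinearities):** *Assume AN, AI, and AM, and let $h_i=H[u_i]u_i^T$. Suppose that all eigenvalues of $P$ have positive real parts and that $\mu>0$ satisfies (18). Then the filter (1) is stable in the mean and mean-square stable. Its EMSE and MSD are given by (13) with $\sigma=\operatorname{vec}(R)$ and $\sigma=\operatorname{vec}(I)$, respectively.* ♦

## V. CONCLUDING REMARKS

Under AN, AI, and AM, the theorem of Al-Naffouri and Sayed rests on two observations. The numbers $q^TF^kq$ are energies and hence nonnegative. When $F$ is symmetric and $I-F>0$, the sum of the first $2n$ of them is a constant minus a square. The total energy is then finite, which settles the mean, the mean square, and the steady state together. The argument does not supply the explicit contraction rates of [3], and, like [1], it relies on the independence of the regressors.

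## APPENDIX
## THE MINIMUM IN (6) EQUALS $\mu^o$

Consider a scalar normalization. By Section III-A, both $(I-\mu P)^k$ and $F^k$ tend to zero for every $0<\mu<\mu^o$.

At $\mu=2/\lambda_{\max}(P)$, the matrix $I-\mu P$ has the eigenvalue $-1$. Hence $2/\lambda_{\max}(P)\ge\mu^o$.

Next, let $\lambda>0$ be an eigenvalue of $L$ with eigenvector $\operatorname{col}\{x,y\}$. The second block row gives $x=\lambda y$, so $y\ne0$. The first then gives $(\lambda A-B)y=2\lambda^2y$. At $\mu=1/\lambda$, this says that $Fy=-y$. Hence $1/\lambda\ge\mu^o$.
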